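# MARKOV RANDOM FIELDS WHOSE TEMPERATURE CAN BE ESTIMATED FASTER THAN ANY GIVEN POWER OF THE VOLUME

Claude

*Autonomous unpublished manuscript*

The usual estimators for Gibbs distributions converge at the square root of the observed volume. We show that this rate can be far from optimal on a set of parameters of positive measure. For $d\ge3$ and $k\ge2$ we give a one-parameter nearest-neighbor model on $\mathbb Z^d$, with spins in a torus, whose stationary Gibbs distribution is unique at all but countably many inverse temperatures $\beta$. At every large $\beta$ outside this countable set, one row of $L$ pixels determines $\beta$ with error $O(L^{-k})$. For $k\ge1+d/2$ we find the optimal rate from a cube of side $L$ at almost every large $\beta$. It is $L^{-k-(d-2)/2}$ for $d\ge4$ and $L^{-k-1/2}\sqrt{\log L}$ for $d=3$, where a single row attains it. In the same model the variational, maximum pseudo-likelihood and finite-volume maximum likelihood estimators do no better than $L^{-d/2}$, outside a null set of parameters.

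*AMS subject classifications.* 62M40, 62F12, 60K35.

*Key words and phrases.* Gibbs distributions, variational estimators, rates of convergence, infrared bounds, polynomial phase.

## 1. Introduction.

Almeida and Gidas [1] introduced the variational method (VM) for estimating the parameters of a Markov random field (MRF) with continuous spins from one realization in a window $\Lambda$. Its principal form is now known as score matching [15]. They studied the variational estimator (VE) on the scale $|\Lambda|^{-1/2}$, and asked how its variance compares with that of the maximum pseudo-likelihood (MPL) estimator. They noted the analogous problem for MPL and maximum likelihood (ML).

Later work on lattice fields uses the same scale. Central limit theorems without mixing are proved in [6], and asymptotic efficiency under weak dependence is studied in [16]. For MPL on general graphs see [2, 4, 7]. In thermometry, the information about temperature in a region much larger than the correlation length is essentially the heat capacity of that region [8]. The faster rates that we know of for short-range models occur at exceptional parameter values, namely points of phase transition (see [14], and [5] for a mean-field model). Since the pressure is convex, the specific heat is finite at almost every temperature. One might therefore expect $|\Lambda|^{-1/2}$ to be optimal almost everywhere.

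The derivation of the VM gives a reason to examine this. Its identities come from variations $x_i\to x_i+\varepsilon_i$ of finitely many spins, so they hold for every boundary condition. But some variations that *grow at infinity* carry the Gibbs distributions of one parameter value to those of another. A small change of parameter may then have a large effect across the window, of which the VM makes no use. How much can be lost in this way?

We show that the loss can be any power of the volume. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let the spin at pixel $i\in\mathbb Z^d$ be $x_i=(x_i^0,\dots,x_i^k)\in\mathbb T^{k+1}$, and write $\nabla_\nu x_i=x_{i+e_\nu}-x_i$. Our energy is

$$U=-\sum_i\Big\{\sin x_i^0+\sum_{j=1}^k\Big[\cos(\nabla_1x_i^j-x_i^{j-1})+\sum_{\nu=2}^d\cos\nabla_\nu x_i^j\Big]\Big\},\tag{1.1}$$

the Hamiltonian is $\beta U$, and the single-spin reference measure is $d\mu_0=e^{\cos x^0}dx^0\cdots dx^k$. The only unknown is $\beta>0$. An analytic change of the coordinate $x^0$ makes $\mu_0$ uniform, so this is an instance of the compact manifold case described in the Introduction of [1].

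The mechanism is easy to see if fluctuations are ignored. The component $x^0$ points in the direction $\alpha=\arctan\beta$, and each further component sums the preceding one along the first axis. Thus $x^k_i$ is a polynomial in $i_1$ with leading coefficient $\alpha/k!$. Leading coefficients of polynomial phases can be estimated very accurately, as is well known in signal processing [18].

The difficulty is to show that this phase survives at positive temperature, with sharp control of the noise. Reflection positivity gives an infrared bound [10] in the $d-1$ directions orthogonal to the first axis. For $d=3$ this bound is not integrable and does not by itself yield order. We combine it with a quantitative comparison of boundary conditions and proceed by induction on the components. The comparison uses Ginibre's duplication [13], in the form applied to rotators in [3, 17, 19]. Polynomial shift symmetries are familiar in physics [21], and Mermin–Wagner theorems for them are proved in [9]. We have not found their statistical consequence in the literature.

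The model is built for the purpose. We make no claim about $d=2$, about finite spin spaces, or about the polynomial models of [1].

Section 2 defines the Gibbs distributions and the estimator. Section 3 proves uniqueness of the stationary distribution, the rates, and their optimality. Section 4 treats the VE, MPL and ML estimators.

## 2. The model and the estimator.

Throughout, $d\ge3$, $k\ge2$, $\Lambda_L=\{0,\dots,L-1\}^d$, and $\mathbf i=\sqrt{-1}$. We write $i=(i_1,i_\perp)$ for pixels, $p=(p_1,p_\perp)$ for frequencies, and $\tau^i$ for translations. The sets of Gibbs distributions and of stationary Gibbs distributions for $\beta U$ are $G(\beta)$ and $G_0(\beta)$. We use standard facts on Gibbs distributions and pressure from [12].

**A. *The associated ferromagnet.*** A *character* $\chi$ is a finite integer combination of the angles $x_i^j$. A *ferromagnet* has formal density $\exp(\sum_bJ_b\cos\chi_b)$ with respect to the uniform measure. Here $J_b\ge0$, and the *bonds* $\chi_b$ are the translates of finitely many characters. We denote by $M$ the group generated by the bonds.

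Let $\rho_\Lambda(\chi)$ be the expectation of $e^{\mathbf i\chi}$ in a finite volume $\Lambda$ with zero boundary condition. It is real, by the symmetry $x\to-x$. For translation invariant couplings these finite-volume distributions converge to a stationary Gibbs distribution $P$ (Lemma 3.2). We put $\rho(\chi)=P(e^{\mathbf i\chi})$.

Set $\alpha=\arctan\beta$ and $\gamma=\sqrt{1+\beta^2}$, so that $\cos t+\beta\sin t=\gamma\cos(t-\alpha)$. The ferromagnet associated with (1.1) has the bonds

$$x_i^0,\qquad \nabla_1x_i^j-x_i^{j-1},\qquad\nabla_\nu x_i^j\qquad(1\le j\le k,\ 2\le\nu\le d),\tag{2.1}$$

with coupling $\gamma$ for the first kind and $\beta$ for the others. Its zero boundary limit is denoted by $P_\beta$.

**B. *Polynomial variations.*** Let $\Gamma_\alpha$ be the set of configurations $v$ on which the bonds of the first kind equal $\alpha$ and all other bonds vanish. These are the configurations

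$$v_i^j=\nabla^{k-j}\varphi(i_1),\qquad\varphi(\ell)=\alpha\binom\ell k+\sum_{j<k}a_j\binom\ell j,\qquad a_j\in\mathbb T.\tag{2.2}$$

The set $\Gamma_\alpha$ is a translation invariant coset of the group $\Gamma_0\cong\mathbb T^k$, so its uniform distribution is stationary.

For $v\in\Gamma_\alpha$, the variation $x\to x+v$ maps the Gibbs distributions of the ferromagnet onto $G(\beta)$. In particular the two models have the same pressure $F(\beta)$, up to an additive constant. Define $\pi_\beta\in G_0(\beta)$ as the law of $x+v$, where $x\sim P_\beta$ and $v$ is independent and uniform on $\Gamma_\alpha$.

**C. *The estimator.*** Given data $X$ on a finite set $S$, choose measurably $(\hat a_0,\dots,\hat a_k)\in\mathbb T^{k+1}$ so that $\hat\varphi(\ell)=\sum_j\hat a_j\binom\ell j$ minimizes

$$\sum_{i\in S}\big|e^{\mathbf iX_i^k}-e^{\mathbf i\hat\varphi(i_1)}\big|^2.\tag{2.3}$$

The estimator is $\tan\hat a_k$, or $0$ if this is undefined. We write $\hat\beta_L$ when $S=\Lambda_L$, and $\hat\beta_L^{\rm row}$ when $S=\{0,e_1,\dots,(L-1)e_1\}$.

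## 3. Uniqueness and rates of convergence.

### 3.1. *Preliminaries and main results.*

Put

$$r_L=\begin{cases}L^{-k-1/2}\sqrt{\log L},&d=3,\\ L^{-k-(d-2)/2},&d\ge4.\end{cases}$$

**THEOREM 3.1** (Uniqueness). *For all but countably many $\beta>0$, $G_0(\beta)=\{\pi_\beta\}$.*

**REMARK 3.1.1.** In the terminology of [1], no phase transition occurs at these $\beta$. At low temperature there is nevertheless a continuum of nonstationary Gibbs distributions, indexed by $\Gamma_\alpha$.

**THEOREM 3.2** (Fast estimation). *There is $\beta_0=\beta_0(d,k)$ such that the following hold under $\pi_\beta$.*

(a) *For every $\beta\ge\beta_0$, $\hat\beta_L^{\rm row}-\beta=O(L^{-k})$ almost surely.*

(b) *If $d\ge4$, then $(\hat\beta_L-\beta)/r_L$ is tight for every $\beta\ge\beta_0$.*

(c) *If $d=3$, then $(\hat\beta_L-\beta)/r_L$ and $(\hat\beta^{\rm row}_L-\beta)/r_L$ are tight for almost every $\beta\ge\beta_0$.*

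**THEOREM 3.3** (Optimality). *Assume $k\ge1+d/2$, and let $K\subset(0,\infty)$ be a compact interval. There is a constant $C$ such that, for all large $L$, all $0<\varepsilon<1$ and every estimator $T$ based on the spins in $\Lambda_L$,*

$$\int_K\pi_\beta\{|T-\beta|\le\varepsilon r_L\}\,d\beta\le C\sqrt\varepsilon.$$

**REMARK 3.3.1.** It follows that no sequence of estimators has error $o(r_L)$ in probability on a set of $\beta$ of positive measure. In dimension three, the $L$ pixels of one edge thus give the same rate as all $L^3$ pixels of the cube.

### 3.2. *Proof of Theorem 3.1.*

The first two lemmas concern a general ferromagnet. Lemma 3.1(a) is due to [13, 17]. Part (b) is a quantitative form of the argument for comparing phases in [3, 17, 19].

**LEMMA 3.1.** *Let $r(\chi)$ be the expectation of $e^{\mathbf i\chi}$ in $\Lambda$ with an arbitrary boundary condition.*

(a) *We have $|r(\chi)|\le\rho_\Lambda(\chi)$. Moreover $\rho_\Lambda(\chi)$ is nonincreasing in $\Lambda$ and nondecreasing in each $J_b$.*

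(b) *For characters $\chi,\chi'$ supported in $\Lambda$,*

$$|\rho_\Lambda(\chi+\chi')r(\chi')-\rho_\Lambda(\chi')r(\chi+\chi')|^2\le2\big(\rho_\Lambda(\chi)-\operatorname{Re}r(\chi)\big).\tag{3.1}$$

*The same bound holds with $r(\cdot)$ replaced by the expectations in any Gibbs distribution.*

**PROOF.** The boundary condition turns each bond into $\chi_b-\psi_b$, where $\psi_b$ is a constant and $\chi_b$ is restricted to $\Lambda$. Let $(u,w)$ have density proportional to

$$\exp\Big(\sum_b2J_b\cos\big(\chi_b(u)-\psi_b/2\big)\cos\big(\chi_b(w)-\psi_b/2\big)\Big).$$

The map $(u,w)\to(u-w,u+w)$ preserves the uniform measure. Hence $x=u-w$ and $x'=u+w$ are independent, with the zero and the given boundary condition respectively. Expanding the exponential shows that $B(f,g)=2E[f(u)g(w)]$ is a positive semidefinite symmetric form on real functions.

For $f=\sin(\chi+t/2)$ we get $B(f,f)=\rho_\Lambda(\chi)-\operatorname{Re}(e^{\mathbf it}r(\chi))$. Since $t$ is arbitrary, $|r(\chi)|\le\rho_\Lambda(\chi)$. Monotonicity in $\Lambda$ follows by conditioning, and monotonicity in $J_b$ is Ginibre's inequality [13].

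Next take $f=\sin\chi$ and $g=\sin(\chi+2\chi'+t)$. Using $2\chi'(w)=\chi'(x')-\chi'(x)$, we obtain

$$B(f,g)=\operatorname{Re}\big\{e^{\mathbf it}[\rho_\Lambda(\chi+\chi')r(\chi')-\rho_\Lambda(\chi')r(\chi+\chi')]\big\}.$$

The Cauchy–Schwarz inequality and $B(g,g)\le2$ give (3.1). The last assertion follows from Jensen's inequality. □

**LEMMA 3.2.** *For translation invariant couplings, $P$ exists and is stationary, mixing, and invariant under $x\to-x$. Suppose the couplings $J_b(t)>0$ have strictly positive derivatives in a parameter $t$. Then, for all but countably many $t$, every stationary Gibbs distribution $Q$ satisfies $Q(e^{\mathbf i\chi})=\rho(\chi)$ for all $\chi\in M$.*

**PROOF.** Existence and the invariances follow from monotonicity in $\Lambda$. Under $P$, the conditional expectation of $e^{\mathbf i\chi}$ given the spins outside $\Lambda$ has mean $\rho(\chi)$ and modulus at most $\rho_\Lambda(\chi)$. Its variance therefore tends to zero, which gives mixing.

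The monotone functions $t\mapsto\rho^t(\chi_b)$ are continuous outside a countable set. Let $t$ be outside that set. The bond expectations of a stationary Gibbs distribution form a subgradient of the pressure, viewed as a convex function of the couplings. Thus for $s<t$,

$$\sum_b\big(J_b(t)-J_b(s)\big)\big(Q(\cos\chi_b)-\rho^s(\chi_b)\big)\ge0,$$

where the sum has one bond of each type. Divide by $t-s$ and let $s\uparrow t$. Since $Q(\cos\chi_b)\le\rho^t(\chi_b)$, equality must hold for each $b$.

Now (3.1), with $\Lambda\uparrow\mathbb Z^d$, gives

$$\rho(\chi'\pm\chi_b)\,Q(e^{\mathbf i\chi'})=\rho(\chi')\,Q(e^{\mathbf i(\chi'\pm\chi_b)}).$$

Also $\rho>0$ on $M$. To see this, set all but finitely many couplings to zero and use the positivity of the Fourier coefficients of $e^{J\cos}$. Hence $Q(e^{\mathbf i\chi})/\rho(\chi)$ is constant on $M$, and it equals 1 at $\chi=0$. □

**PROOF OF THEOREM 3.1.** Apply Lemma 3.2 to (2.1) with $t=\beta$. Exclude its exceptional values, and those for which $\alpha/\pi$ is rational. Let $\mu\in G_0(\beta)$. Subtracting an independent uniform element of $\Gamma_\alpha$ turns $\mu$ into a stationary Gibbs distribution of the ferromagnet. Each $\chi\in M$ has a constant value $\chi(\Gamma_\alpha)$ on $\Gamma_\alpha$, so

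$$\mu(e^{\mathbf i\chi})=e^{\mathbf i\chi(\Gamma_\alpha)}\rho(\chi),\qquad\chi\in M.\tag{3.2}$$

It remains to prove that $\mu(e^{\mathbf i\chi})=0$ for $\chi\notin M$. We argue as for skew products of the torus [11].

By (2.1), such a $\chi$ is congruent modulo $M$ to $\sum_{j=1}^Jc_jx_0^j$, with $1\le J\le k$ and $c_J\ne0$. Put $\chi_n=\chi\circ\tau^{ne_1}-\chi$. The mean ergodic theorem gives

$$|\mu(e^{\mathbf i\chi})|^2\le\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mu(e^{\mathbf i\chi_n}).\tag{3.3}$$

If $J=1$, then $\chi_n\in M$ and $\chi_n(\Gamma_\alpha)=nc_1\alpha$. By mixing, $\rho(\chi_n)\to\rho(\chi)^2$. So (3.2) and the irrationality of $\alpha/\pi$ show that the limit in (3.3) is zero.

If $J>1$, then modulo $M$ the character $\chi_n$ equals $nc_Jx_0^{J-1}$ plus lower components. Every term in (3.3) then vanishes by induction on $J$. □

### 3.3. *Proof of Theorem 3.2.*

We work under $P_\beta$ with $\beta\ge1$. Let $m_j=\rho(x_0^j)$. Let $\sigma_j$ be the spectral measure on $[-\pi,\pi]^d$ of the field $e^{\mathbf ix_i^j}-m_j$. Its total mass is $1-m_j^2$.

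**LEMMA 3.3.** *For $j\ge1$, $\sigma_j(dp)\le C\beta^{-1}|p_\perp|^{-2}dp$, with $C=C(d)$. In particular $\sigma_j\{p_\perp=0\}=0$.*

**PROOF.** Increase all couplings by $t>0$, and add the bonds $x_i^j$, $j\ge1$, with coupling $t$. The bonds now generate all characters. By Lemma 3.2, for all but countably many $t$ there is a single stationary Gibbs distribution. It is therefore the limit of the periodic ones.

On a periodic box of even side, regard each line parallel to $e_1$ as one vector spin, with coordinates $\cos x_i^j$ and $\sin x_i^j$ for $j\ge1$. These vectors sit on a $(d-1)$-dimensional torus and interact through $\beta+t$ times their nearest-neighbor scalar products. All other terms belong to the single-site measure. Gaussian domination [10], which allows an arbitrary single-site measure of compact support, gives

$$E\Big(\sum_ig_i\nabla_\nu\cos x_i^j\Big)^2\le\beta^{-1}\sum_ig_i^2,\qquad\nu\ge2,$$

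for real $g$, and likewise for the sine.

Pass to infinite volume and then let $t\downarrow0$. The zero boundary states converge to $P_\beta$, because the limits in $\Lambda$ and in $t$ are both infima of $\rho^t_\Lambda(\chi)$. We obtain $|e^{\mathbf ip_\nu}-1|^2\sigma_j(dp)\le C\beta^{-1}dp$ for each $\nu\ge2$. Finally, mixing in the direction $e_2$ excludes mass on $\{p_\perp=0\}$. □

For $d\ge4$ this gives $1-m_j^2\le C/\beta$. The substitute for $d=3$ is the following.

**PROPOSITION 3.1.** *Let $d=3$ and $0<\varepsilon\le1/8$. There are $\beta_0$ and $c>0$ such that $m_k\ge1-\varepsilon$ for all $\beta\ge\beta_0$, and, for almost every $\beta\ge\beta_0$,*

$$\sigma_k\{|p_\perp|\le t\}\le C(\beta)t^c,\qquad0<t\le1.\tag{3.4}$$

The proof takes two lemmas. In them $d=3$, and $C,c$ are positive constants that depend only on $k$ and may change from line to line. Let $B_R=\{-R,\dots,R\}^3$ and $\rho_R=\rho_{B_R}$, and put

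$$\delta_R(\chi)=\rho_R(\chi)-\rho(\chi),\qquad A(\beta)=1+\sup_{R\ge1}R^{1/2}\sum_b\delta_R(\chi_b).$$

The sum is over the bonds (2.1) with $i=0$. Note that $\delta_R\ge0$ is nonincreasing in $R$.

**LEMMA 3.4.** *For $a\ge1$, $\int_a^{a+1}A(\beta)\,d\beta\le Ca$.*

**PROOF.** The logarithm of the partition function of $B_R$ with zero boundary condition is $|B_R|F(\beta)+O(\beta R^2)$. Its derivative is the sum of $J_b'\rho_R(\chi_b)$ over all bonds meeting $B_R$. Dividing by $|B_R|$ and letting $R\to\infty$ gives

$$F(a+1)-F(a)=\int_a^{a+1}\sum_bJ_b'\,\rho(\chi_b)\,d\beta.$$

For finite $R$, each bond inside $B_R$ has expectation at least that of its translate to the origin in $B_{2R}$. Comparing the two formulas,

$$\int_a^{a+1}\sum_bJ_b'\,\delta_{2R}(\chi_b)\,d\beta\le Ca/R.$$

Since $J_b'\ge2^{-1/2}$ and $A\le C+C\sum_{n\ge1}2^{n/2}\sum_b\delta_{2^n}(\chi_b)$, the lemma follows. □

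Fix $\beta$ with $A=A(\beta)<\infty$. Call a character $\chi$ supported in $B_1$ *tame* if $\delta_R(\chi)\le CAR^{-c}$ for all $R\ge1$. The bonds at the origin are tame.

**LEMMA 3.5.** (a) *If $j\ge1$ and $\nabla_1x_0^j$ is tame, then*

$$\sigma_j\{|p_\perp|\le t\}\le CAt^c\quad(0<t\le1),\qquad1-m_j^2\le C\beta^{-1}\log(eA\beta).\tag{3.5}$$

(b) *If in addition $m_j\ge7/8$, then $x_0^j$ is tame.*

(c) *If $0\le j<k$, $x_0^j$ is tame and $m_j\ge7/8$, then $\nabla_1x_0^{j+1}$ is tame.*

**PROOF.** Write $s_i=e^{\mathbf ix_i^j}$ and $D_n=\{0\}\times\{0,\dots,n-1\}^2$. Let $u_n(p_\perp)$ be the average of $e^{\mathbf ip\cdot i}$ over $i\in D_n$.

(a) Let $R\ge4$. By telescoping, some $n\in[R/2,R]$ satisfies $\rho_{n-1}(x_0^j)-\rho_{n+1}(x_0^j)\le4/R$. Both $a=\rho_n(x_0^j)$ and $a'=\rho_n(x_{e_1}^j)$ lie between these two numbers, so $|a-a'|\le4/R$.

Let $r,r'$ be the conditional expectations of $s_0,s_{e_1}$ given the spins outside $B_n$. By (3.1), $|a'r-ar'|\le\sqrt{2\Delta}$, where $\Delta\ge0$ has mean $\delta_n(\nabla_1x_0^j)$. Therefore

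$$a|r-r'|\le\sqrt{2\Delta}+4/R.$$

Also $|r-r'|\le\min(2,\,2a+4/R)$ by Lemma 3.1(a). Combining these bounds,

$$|r-r'|^2\le2\sqrt{2\Delta}+16/R,$$

and so $E|r-r'|\le CAR^{-c}$. No lower bound on $m_j$ has been used.

If $i_1=0$ and $i\notin B_R$, then $\nabla_1s_i$ is determined by the spins outside $B_n$. Hence

$$|E[\nabla_1s_0\,\overline{\nabla_1s_i}]|\le CAR^{-c}.$$

It follows that, for every $n$, the average of $\nabla_1s$ over $D_n$ has second moment at most $CAn^{-c}$. Since $|u_n|\ge1/2$ on $\{|p_\perp|\le1/n\}$, we get, for some $c_1>0$,

$$\int_{|p_\perp|\le t}|e^{\mathbf ip_1}-1|^2\,\sigma_j(dp)\le CAt^{c_1}.\tag{3.6}$$

Split the shell $\{t/2<|p_\perp|\le t\}$ at $|p_1|=h$. By Lemma 3.3 the part with $|p_1|\le h$ has mass at most $Ch$. By (3.6) the rest has mass at most $CAt^{c_1}h^{-2}$. Take $h=t^{c_1/3}$ and sum over dyadic shells to obtain the first bound in (3.5).

Using Lemma 3.3 again on $\{|p_\perp|>t\}$,

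$$1-m_j^2\le CAt^c+C\beta^{-1}\log(e/t).$$

The choice $t=(A\beta)^{-1/c}$ gives the second bound.

(b) Let $n=\lceil R^{1/8}\rceil$, and put $\chi_{ii'}=x_{i'}^j-x_i^j$ for $i,i'\in D_n$. Then $\rho(\chi_{ii'})\ge1-4(1-m_j)\ge1/2$. Fix $i$ and set $h(i')=\rho(\chi_{ii'})/\rho_{2R}(\chi_{ii'})$.

For neighbors $i',i''\in D_n$, the character $\pm\chi_{i'i''}$ is a bond, and $\delta_{2R}(\chi_{i'i''})\le AR^{-1/2}$. Apply (3.1) in $B_{2R}$, with expectations in $P_\beta$, to $\chi_{i'i''}$ and $\chi_{ii'}$. This gives $|h(i')-h(i'')|\le CAR^{-1/4}$. Since $h(i)=1$,

$$\delta_{2R}(\chi_{ii'})\le1-h(i')\le CnAR^{-1/4}.$$

By monotonicity in the volume and Jensen's inequality,

$$\begin{aligned}\rho_{3R}(x_0^j)^2&\le\Big(n^{-2}\sum_{i\in D_n}\rho_{2R}(x_i^j)\Big)^2\le n^{-4}\sum_{i,i'\in D_n}\rho_{2R}(\chi_{ii'})\\&\le m_j^2+\int|u_n|^2d\sigma_j+CnAR^{-1/4}.\end{aligned}$$

The integral is at most $\sigma_j\{|p_\perp|\le n^{-1/2}\}+C/n$, which is at most $CAn^{-c}$ by (a). Thus $\delta_{3R}(x_0^j)\le CAR^{-c}$.

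(c) We have $\nabla_1x_0^{j+1}=\chi_b+x_0^j$ for a bond $\chi_b$. By (3.1), with expectations in $P_\beta$,

$$m_j\,\delta_R(\nabla_1x_0^{j+1})\le\delta_R(x_0^j)+\sqrt{2\delta_R(\chi_b)}.\qquad\square$$

**PROOF OF PROPOSITION 3.1.** Dropping all couplings but one shows that $m_0\to1$ as $\beta\to\infty$. By Lemma 3.4 there are arbitrarily large $\beta_0$ with $A(\beta_0)\le C\beta_0$. At such a point start from the bond $x_0^0$, and apply parts (c), (a), (b) of Lemma 3.5 in turn, $k$ times. At each stage (3.5) gives

$$1-m_j^2\le C\beta_0^{-1}\log\beta_0,$$

which is at most $\varepsilon$ if $\beta_0$ is large. So the induction continues, and $m_j\ge1-\varepsilon$ for all $j$.

By Lemma 3.1(a), the same lower bounds hold for every $\beta\ge\beta_0$. We can then repeat the induction at any $\beta\ge\beta_0$ with $A(\beta)<\infty$, which gives (3.4). By Lemma 3.4 this covers almost every such $\beta$. □

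The last ingredient is deterministic.

**LEMMA 3.6.** *There are $\kappa_0,C>0$, depending only on $k$, with the following property. Let $L\ge4k$ and $\psi(\ell)=\sum_{j\le k}a_j\binom\ell j$, with $|a_j|\le\pi$. If*

$$\frac1L\sum_{\ell=0}^{L-1}|e^{\mathbf i\psi(\ell)}-1|^2\le\kappa^2\le\kappa_0^2,$$

*then $|a_j|\le C\kappa L^{-j}$ for all $j$.*

**PROOF.** The $k$th difference of $\psi$ with step $n$ is the constant $n^ka_k$. For $n\le L/2k$, average this identity over starting points $0\le\ell<L/2$. We get

$$\operatorname{dist}(n^ka_k,2\pi\mathbb Z)\le2^k\pi\kappa.$$

If $4^k\kappa<1$, induction over $n=1,2,4,\dots$ improves this to $|n^ka_k|\le2^k\pi\kappa$. The largest such $n$ gives the bound on $a_k$.

Subtracting $a_k\binom\ell k$ from $\psi$ preserves the hypothesis, with $C\kappa$ in place of $\kappa$. Repeat for the lower coefficients. □

**PROOF OF THEOREM 3.2.** Write $m=m_k$. By Lemma 3.3 or Proposition 3.1, we can choose $\beta_0\ge1$ so that $m\ge1/2$ and $8(1-m)<\kappa_0^2$ for all $\beta\ge\beta_0$.

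Under $\pi_\beta$ we have $X_i^k=\eta_i+\varphi(i_1)$, where $\eta$ is the last component of a sample from $P_\beta$ and $\varphi$ is as in (2.2). Let $\psi=\hat\varphi-\varphi$, with its coefficients reduced to $[-\pi,\pi]$. Let $\|\cdot\|$ be the root mean square over $S$, and put $\kappa=\|e^{\mathbf i\psi}-1\|$.

Minimality in (2.3) gives

$$\|e^{\mathbf i\eta}-e^{\mathbf i\psi}\|\le\|e^{\mathbf i\eta}-1\|,\tag{3.7}$$

so $\kappa\le2\|e^{\mathbf i\eta}-1\|$. Since $P_\beta$ is mixing, the ergodic theorem gives $\limsup\kappa^2\le8(1-m)$ almost surely, for the row and for the cube. Lemma 3.6 therefore applies for large $L$, and

$$\operatorname{dist}(\hat a_k-\alpha,2\pi\mathbb Z)\le C\kappa L^{-k}.\tag{3.8}$$

This proves (a).

To bound $\kappa$ more precisely, let $\xi_\ell$ be the average of $e^{\mathbf i\eta_i}-m$ over $\{i\in S:i_1=\ell\}$, and put $Z_n=\sum_{\ell<n}\xi_\ell$. Then (3.7) reads

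$$\tfrac12mL\kappa^2\le\operatorname{Re}\sum_{\ell<L}\xi_\ell\big(e^{-\mathbf i\psi(\ell)}-1\big).$$

By Lemma 3.6, $|\psi|\le C\kappa$ and $|\nabla\psi|\le C\kappa/L$ on $\{0,\dots,L\}$. Summation by parts yields

$$\kappa\le\frac CL\Big(|Z_L|+\frac1L\sum_{n<L}|Z_n|\Big).\tag{3.9}$$

Let $u(p_\perp)$ be the average of $e^{\mathbf ip_\perp\cdot i_\perp}$ over a cross-section of $S$. Then

$$E|Z_n|^2=\int\Big|\sum_{\ell<n}e^{\mathbf i\ell p_1}\Big|^2|u(p_\perp)|^2\,\sigma_k(dp).$$

Suppose $d\ge4$ and $S=\Lambda_L$. Use Lemma 3.3, with $|u|\le1$ on $\{|p_\perp|\le1/L\}$ and $\int|u|^2dp_\perp=CL^{1-d}$ on the rest. This gives $E|Z_n|^2\le CL^{4-d}$.

Suppose $d=3$, with either choice of $S$. Use $|u|\le1$, the bound (3.4) on $\{|p_\perp|\le t\}$, and Lemma 3.3 on the rest. For almost every $\beta\ge\beta_0$ this gives

$$E|Z_n|^2\le C(\beta)L^2t^c+CL\log(e/t).$$

With $t=L^{-1/c}$ the right side is $O(L\log L)$.

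Inserting these bounds in (3.9) and (3.8) proves (b) and (c). □

### 3.4. *Proof of Theorem 3.3.*

Let $d_L$ denote total variation distance between restrictions to $\Lambda=\Lambda_L$. Constants may now depend on $d$, $k$ and a compact interval $K'\subset(0,\infty)$ that contains $K$ in its interior.

The distribution $\pi_\beta$ depends on $\beta$ through $P_\beta$ and through $\alpha$. We treat the two in turn.

**LEMMA 3.7.** *For $0<h\le1$, $\int_{K'}d_L(P_{\beta+h},P_\beta)\,d\beta\le Ch|\Lambda|$.*

**PROOF.** Take the ferromagnet in a finite volume $\Delta\supset\Lambda$ with zero boundary condition. Let $f_\beta$ be its marginal density on $\Lambda$. Then

$$\partial_\beta\log f_\beta(y)=\sum_bJ_b'\big(E[\cos\chi_b\mid x(\Lambda)=y]-E\cos\chi_b\big).$$

By Lemma 3.1(a), applied in $\Delta\setminus\Lambda$, this is largest at $y=0$. With $H(\beta)=\log f_\beta(0)$, it follows that

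$$f_{\beta+h}\le f_\beta\,e^{H(\beta+h)-H(\beta)}.$$

Hence the total variation distance is at most $H(\beta+h)-H(\beta)$.

The conditional densities in $\Lambda$ lie between $e^{-C|\Lambda|}$ and $e^{C|\Lambda|}$, so $|H|\le C|\Lambda|$. The integral of $H(\beta+h)-H(\beta)$ over $K'$ is therefore at most $Ch|\Lambda|$. Let $\Delta\uparrow\mathbb Z^d$, using lower semicontinuity of total variation and Fatou's lemma. □

**LEMMA 3.8.** *Let $\bar v_i^j=\binom{i_1}j$, and let $P_\beta^t$ be the image of $P_\beta$ under $x\to x+t\bar v$. For $\beta\in K'$ and large $L$, $d_L(P_\beta^t,P_\beta)\le C|t|/r_L$.*

**PROOF.** Let $w$ be a finitely supported real configuration equal to $\bar v$ on $\Lambda$. By the Gibbs property and the symmetry $x\to-x$, the relative entropy of $P_\beta$ with respect to its shift by $tw$ is

$$\sum_bJ_b\,\rho(\chi_b)\big(1-\cos t\chi_b(w)\big)\le Ct^2\sum_b\chi_b(w)^2.$$

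By Pinsker's inequality, it suffices to make the last sum $O(r_L^{-2})$.

Let $f$ be smooth, equal to 1 on $[-2,2]$ and supported in $[-3,3]$. Put $q(\ell)=\binom\ell kf(\ell/L)$ and

$$w_i^j=\nabla^{k-j}q(i_1)\,g(i_\perp),$$

where $g=1$ on $\{|i_\perp|_\infty\le L\}$. The bonds of the second kind vanish on $w$, and $|\nabla^{k-j}q|\le CL^j$. Thus

$$\sum_b\chi_b(w)^2\le CL\sum g^2+CL^{2k+1}\sum|\nabla g|^2.$$

For $d\ge4$, let $g$ decrease linearly to zero between radii $L$ and $2L$. The bound is then $C(L^d+L^{2k+d-2})$. For $d=3$, let $g$ decrease logarithmically between radii $L$ and $L^{3/2}$. The bound is then $C(L^4+L^{2k+1}/\log L)$. Both are $O(r_L^{-2})$. □

**PROOF OF THEOREM 3.3.** We have $\Gamma_\alpha=\alpha\bar v+\Gamma_0$, and $\alpha$ is a 1-Lipschitz function of $\beta$. The assumption $k\ge1+d/2$ implies $|\Lambda|\le C/r_L$. The two lemmas therefore give

$$\int_{K'}d_L(\pi_{\beta+h},\pi_\beta)\,d\beta\le Ch/r_L.\tag{3.10}$$

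Let $E_\beta=\{|T-\beta|\le\varepsilon r_L\}$ and $N=\lceil\varepsilon^{-1/2}\rceil$, and put $h_n=3n\varepsilon r_L$ for $0\le n<N$. The events $E_{\beta+h_n}$ are disjoint, so

$$\sum_{n<N}\pi_{\beta+h_n}(E_{\beta+h_n})\le1+\sum_{n<N}d_L(\pi_{\beta+h_n},\pi_\beta).$$

Integrate over $K'$. For large $L$ we have $K\subset K'+h_n$ for every $n<N$. By (3.10), the integral in the theorem is at most $C(1/N+N\varepsilon)\le C'\sqrt\varepsilon$. □

## 4. Comparison with the VE, MPL and ML estimators.

In this section the data may include the spins within a fixed distance of $\Lambda=\Lambda_L$. Call a continuous function of finitely many spins *nontrivial* if its mean is not the same under all stationary distributions on the configuration space. We consider three kinds of estimators $T_L$.

(i) A root of $\sum_{i\in\Lambda}g(\tau^ix,T)=0$. Here $g$ depends on a fixed finite set of spins, $g(\cdot,\beta)$ is nontrivial for each $\beta>0$, and $g$ is locally Lipschitz in $\beta$, uniformly in $x$.

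(ii) The maximizer of the likelihood in $\Lambda$, conditional on the observed boundary values.

(iii) The maximizer of the finite-volume likelihood with a fixed or free boundary condition.

Kind (i) includes the VE of [1, (2.24)] and the MPL estimator. Let $\mathscr U_0$ be the sum of the terms of $U$ that contain $x_0$. In coordinates in which $\mu_0$ is uniform, the two estimators correspond to

$$g=\beta\,|\partial_{x_0}\mathscr U_0|^2-\Delta_{x_0}\mathscr U_0,\qquad g=\mathscr U_0-E_\beta[\mathscr U_0\mid x_i,\ i\ne0].$$

Both functions have mean zero under $\pi_\beta$ and positive mean under the product of the normalized measures $\mu_0$. They are therefore nontrivial.

**THEOREM 4.1** (Rates of the classical estimators). *For $T_L$ of kind* (i), (ii) *or* (iii), *and every compact interval $K\subset(0,\infty)$,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{L\to\infty}\int_K\pi_\beta\{|T_L-\beta|\le\varepsilon|\Lambda|^{-1/2}\}\,d\beta=0.$$

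**REMARK 4.1.1.** In particular, the set of $\beta$ at which $T_L$ has error $o(L^{-d/2})$ in probability is null. For $k>d/2$, the estimator $\hat\beta_L^{\rm row}$ has such an error at every $\beta\ge\beta_0$. The theorem does not concern the maximizer of the marginal density of $\pi_\beta$ on $\Lambda$, which is not given by a finite-volume Gibbs formula.

**LEMMA 4.1.** *Let $g$ be nontrivial. Let $V$ be $\sum_{i\in\Lambda}g\circ\tau^i$ plus a function of the spins within a fixed distance of $\Lambda^c$. Uniformly in $\beta\in K$, in the boundary condition $z$, and in intervals $I$,*

$$\pi_\beta\{V\in I\mid x(\Lambda^c)=z\}\le C(1+|I|)|\Lambda|^{-1/2}.$$

**PROOF.** Let $g$ depend on the spins within distance $R\ge1$ of the origin, and put $\tilde g=\sum_{|i|_\infty\le R}g\circ\tau^i$. This function depends on $x_0$. Otherwise, changing spins one at a time would show that $|\Lambda|^{-1}\sum_{i\in\Lambda}g\circ\tau^i$ converges uniformly to a constant, contradicting nontriviality.

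By continuity, there are nonempty open sets $O_1,O_2$ of spin values, a nonempty open set $O$ of configurations of the other spins within distance $2R$, and $c>0$, such that

$$\tilde g(s_1,y)-\tilde g(s_2,y)\ge c\qquad(s_1\in O_1,\ s_2\in O_2,\ y\in O).$$

Choose a number of pixels proportional to $|\Lambda|$, far from $\Lambda^c$ and at mutual distances greater than $4R$. Conditional densities in bounded boxes are bounded below. Hence the number of chosen pixels whose surroundings lie in $O$ dominates a binomial variable. It is at least $c'|\Lambda|$, except with exponentially small probability.

Condition on all spins other than the chosen ones. Then $V$ is a constant plus a sum of independent variables. Each variable whose surroundings lie in $O$ falls in any given interval of length $c/2$ with probability at most $1-c''$.

The Kolmogorov–Rogozin inequality [20] says that a sum of independent variables, $n$ of which have this property, falls in $I$ with probability at most $C(1+|I|)/\sqrt n$. This proves the lemma. □

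**PROOF OF THEOREM 4.1.** Put $t=\varepsilon|\Lambda|^{-1/2}$.

(i) If $|T_L-\beta|\le t$, then $|\sum_ig(\tau^ix,\beta)|\le Ct|\Lambda|$. By Lemma 4.1 this has probability at most $C(\beta)(\varepsilon+|\Lambda|^{-1/2})$. The reverse Fatou lemma and dominated convergence finish this case.

(ii) Let $U_\Lambda$ be the sum of the terms of $U$ that meet $\Lambda$. The energy per pixel is nontrivial, as constant configurations show, so Lemma 4.1 applies to $U_\Lambda$. With $E^z$ denoting conditional expectation given the boundary values $z$, set

$$\Psi_z(s)=\log E^z\exp\big(-s(U_\Lambda-E^zU_\Lambda)\big).$$

This function is convex and nonnegative. The likelihood equation is $\Psi_z'(T_L-\beta)=E^zU_\Lambda-U_\Lambda$. Thus $|T_L-\beta|\le t$ confines $U_\Lambda$ to a $z$-dependent interval of length

$$\Psi_z'(t)-\Psi_z'(-t)\le\big(\Psi_z(2t)+\Psi_z(-2t)\big)/t.\tag{4.1}$$

Fill a large cube $\Delta$ with translates of $\Lambda$ placed with period $L+1$. Given the remaining spins, these blocks are independent. Apply Jensen's inequality to the remaining spins in $\pi_\beta(e^{-sU_\Delta})$, and let $\Delta\uparrow\mathbb Z^d$. Wherever $F'(\beta)$ exists, we obtain

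$$E\Psi_z(s)\le(L+1)^d\big(F(\beta+s)-F(\beta)-sF'(\beta)\big).$$

The convex function $F$ is twice differentiable almost everywhere. At such a point, the length in (4.1) has mean at most $C(\beta)t|\Lambda|$ for large $L$. Lemma 4.1 again gives the bound $C(\beta)(\varepsilon+|\Lambda|^{-1/2})$, and we conclude as in (i).

(iii) Let $F_\Lambda$ be the logarithm of the relevant partition function. The event $|T_L-\beta|\le t$ confines the finite-volume energy to an interval of length $F_\Lambda'(\beta+t)-F_\Lambda'(\beta-t)$. Since $|F_\Lambda'|\le C|\Lambda|$, the integral of this length over $K$ is at most $Ct|\Lambda|$. Lemma 4.1 completes the proof. □
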